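# The Price of Choosing the Length Penalty Afterwards in Offline and Online RLHF/DPO Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning from human feedback (RLHF) and direct preference optimization (DPO) often control verbosity with a length penalty. For a penalty fixed in advance, Chen et al. (2025) proved that online DPO-COV has generalization error $\widetilde O(T^{-1/2})$ after $T$ comparisons, provided that the candidate optimal policies are coverable. In practice the penalty is tuned, and preference labels do not depend on it, so one would like a single dataset to serve all penalties. We prove that the $T^{-1/2}$ guarantee cannot be extended in this way, even with clean labels and bounded coverability at every penalty. The minimax rate becomes $T^{-2/5}$ online, and $T^{-1/3}$ offline under the best possible behavior policy. Two batches of data attain the online rate. Under response-dependent corruption of total size $C$, the corruption term changes from $C/T$ to $(C/T)^{2/3}$ online and $(C/T)^{1/2}$ offline. Our bounds also determine the dependence on coverability, class size, KL coefficient and penalty range. They match up to logarithms of the coverability, and up to constants when the KL coefficient is small.

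## 1 Introduction

RLHF and DPO (Rafailov et al., 2023) fit a language model to pairwise comparisons of its responses. Chen et al. (2025) proposed DPO-COV to address three failures of this procedure at once. Their online guarantee has order

$$\log T\,\sqrt{G(d+C)/T},\tag{1}$$

where $G$ is a coverability coefficient, $d$ is the log-size of the reward class, and $C$ is the total corruption. The bound does not depend on the KL coefficient $\beta$ or the length penalty $\omega$.

**Corruption.** Bukharin et al. (2024) model corrupted labels by shifts of the Bradley–Terry logits, and (1) charges for the $\ell_1$ norm of these shifts. Qin and Zhang (2026) obtain the same square-root dependence for contextual bandit regret. Weng et al. (2026) obtain a linear dependence on the rate of oblivious Huber corruption.

**Overoptimization.** An estimated reward is unreliable on responses that the data do not cover. Online exploration replaces coverage of the data by coverability of the policy class (Xie et al., 2024), which can be far smaller than the number of responses. KL regularization further permits rates of order $1/(\beta T)$ (Zhao et al., 2024; Ji et al., 2026).

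**Verbosity.** A standard remedy subtracts $\omega$ times the response length from the reward (Singhal et al., 2023; Park et al., 2024). This changes the optimal policy, and therefore changes which responses must be covered.

**Our Motivation.** The guarantees above concern one objective, fixed before learning. However, the right penalty is rarely known. Chen et al. select it by grid search, and different users want answers of different lengths. Labels are expensive and their conditional law does not involve $\omega$, which leads to the following question.

> **Q:** *Suppose that the hypotheses of (1) hold at every length penalty. Does its rate survive if the penalty is chosen after the data are collected? If not, what is the best possible rate?*

### 1.1 Our Contributions

The rate does not survive, and we determine the loss. Let $W$ be the width of the penalty interval times the maximal response length, and treat the reward bound as a constant. Error $\epsilon$ at a single known penalty is attainable with

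$$T_0\asymp\frac G\epsilon\Big(\frac d{\epsilon+\beta}+C\Big)$$

comparisons. We show that error $\epsilon$ at all penalties is attainable with

$$T_0\sqrt{1+\frac W{\epsilon+\beta}}\ \ \text{comparisons online},\qquad T_0\Big(1+\frac W{\epsilon+\beta}\Big)\ \ \text{comparisons offline}.$$

We prove lower bounds of the same form for all learners, with $\beta\log G$ in place of $\beta$. For constant $W>0$ and small $\beta$, under the mild parameter conditions of Theorems 2 and 4, the minimax errors are as follows.

| Setting | Minimax error |
|---|---|
| One known penalty, offline or online | $(Gd/T)^{1/2}+GC/T$ |
| All penalties, online (two batches suffice) | $(Gd/T)^{2/5}+(GC/T)^{2/3}$ |
| All penalties, offline with the best behavior policy | $(Gd/T)^{1/3}+(GC/T)^{1/2}$ |

The last two rows are our main results. The lower bounds involving $d$ hold with clean labels. Those involving $C$ allow the noise to depend on the compared responses, as do all our upper bounds.

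The geometry behind these exponents is classical. About $\epsilon^{-1/2}$ tangents approximate a Lipschitz convex function of one variable (Dudley, 1974; Rote, 1992). The exponents $1/3$ and $2/5$, and the benefit of adaptive sampling, also occur in sup-norm convex regression (Dümbgen et al., 2004; Simchowitz et al., 2018). We borrow this geometry, but those results do not apply directly. Our learner must produce policies, faces a different convex value function at each prompt, and can reuse one comparison at many penalties.

## 2 Preliminaries

**Length-regularized objective.** The prompt set $\mathcal X$ and response set $\mathcal A$ are finite. Prompts follow an unknown distribution $\rho$, lengths satisfy $|a|\in\{1,\dots,H\}$, and the reference policy $\pi_{\rm ref}$ has full support. Fix $\beta>0$ and a penalty interval $\Omega=[0,\bar\omega]$, and set $W=\bar\omega H$. An interval starting at $\omega_0$ reduces to this case by tilting $\pi_{\rm ref}$ by $e^{-\omega_0|a|/\beta}$. Thus $W=0$ represents any single known penalty.

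For a prompt $x$, a reward $r$ and a distribution $q$ on $\mathcal A$, define

$$V_\omega(q,r)=\sum_a q(a)\big[r(x,a)-\omega|a|\big]-\beta\,{\rm KL}\big(q\|\pi_{\rm ref}(\cdot|x)\big).$$

We omit $x$ when it is fixed. The maximum value $\Phi_r(\omega)$ and the maximizer are

$$\Phi_r(\omega)=\beta\log\sum_a\pi_{\rm ref}(a|x)e^{(r(x,a)-\omega|a|)/\beta},\qquad \pi_{r,\omega}(a|x)=\pi_{\rm ref}(a|x)e^{(r(x,a)-\omega|a|-\Phi_r(\omega))/\beta}.\tag{2}$$

The function $\Phi_r$ is convex with derivative $-L_r$, where $L_r(\omega)\in[1,H]$ is the mean length under $\pi_{r,\omega}$. For the true reward $r^*$, put

$${\rm gap}_\omega(\pi;x)=\Phi_{r^*}(\omega)-V_\omega(\pi(\cdot|x),r^*)=\beta\,{\rm KL}\big(\pi(\cdot|x)\|\pi_{r^*,\omega}(\cdot|x)\big).\tag{3}$$

Then ${\rm Gap}_\omega(\pi)=\mathbb E_{x\sim\rho}\,{\rm gap}_\omega(\pi;x)$ is exactly the generalization error studied by Chen et al.

**Assumption 1 (Corrupted preference).** In round $t$, a fresh prompt $x_t\sim\rho$ arrives and the learner selects responses $a_t,a_t'$. The label $y_t\in\{0,1\}$ equals $1$ with conditional probability

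$$\sigma\big(r^*(x_t,a_t)-r^*(x_t,a_t')+\xi_t\big),\qquad\sigma(u)=1/(1+e^{-u}).$$

The noise $\xi_t$ may depend on the past and on $(x_t,a_t,a_t')$, and $\sum_t|\xi_t|\le C$.

This includes the fixed noise vector of Chen et al.

**Assumption 2 (Realizable and bounded reward).** The reward $r^*$ belongs to a known finite class $\mathcal R$ of functions with values in $[0,R]$.

**Assumption 3 (Coverability at each penalty).** For every $\omega\in\Omega$ there is a policy $\nu_\omega$ with $\pi_{r,\omega}(a|x)\le G\nu_\omega(a|x)$ for all $r\in\mathcal R$, $x$ and $a$.

The learner can take $\nu_\omega\propto\max_r\pi_{r,\omega}$. The coefficient $G_{\rm on}$ of Chen et al. additionally requires $\nu_\omega\in\{\pi_{r,\omega}:r\in\mathcal R\}$. Our upper bounds do not need this, and our hard instances can be made to satisfy it.

**Learners.** An *online* learner chooses both responses using the history, the current prompt and private randomness. An *offline* learner does the same without looking at labels, which includes sampling from any behavior policy. After $T$ rounds, the learner returns a family $(\widehat\pi_\omega)_{\omega\in\Omega}$.

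For accuracy $\epsilon>0$ and confidence $\delta\in(0,1)$, our upper bounds use

$$d=\log(2|\mathcal R|/\delta),\qquad\kappa=3+e^R,\qquad\tau=\max\{\beta,\epsilon/5\}.$$

The symbols $c,c'$ denote positive absolute constants.

## 3 Our Offline Algorithm and Lower Bound

### 3.1 Our Offline Algorithm

**Sampling from a grid.** A *grid* assigns to each prompt a list $0=u_0\le\dots\le u_J=\bar\omega$ with $J\ge1$. The intervals $[u_{i-1},u_i]$ are its *cells*. To sample from the grid, draw the first response from

$$\frac1{J+1}\sum_{i=0}^J\nu_{u_i}(\cdot|x).$$

Draw the second response independently from any fixed policy, such as the same mixture or $\pi_{\rm ref}$.

**Reward estimation under corruption.** For $z=(x,a,a')$, write $r(z)=r(x,a)-r(x,a')$ and $p_r(z)=\sigma(r(z))$. Given a batch of comparisons, define

$$S(r,r')=\sum_t{\rm clip}_{[-1,1]}\Big(\frac{r(z_t)-r'(z_t)}\tau\Big)\Big[y_t-\frac{p_r(z_t)+p_{r'}(z_t)}2\Big],\qquad\widehat r\in\mathop{\arg\min}_{r\in\mathcal R}\max_{r'\in\mathcal R}S(r',r).\tag{4}$$

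This estimator combines clipping in the spirit of Huber (1965) with the min–max selection rule of Baraud et al. (2017).

**Policy optimization without overoptimization.** Given $x$ and $\omega$, take a cell $[u,v]$ containing $\omega$ and optimize only over covered distributions:

$$\widehat\pi_\omega(\cdot|x)=\arg\max\big\{V_\omega(q,\widehat r):\ q\le3G\,[\nu_u(\cdot|x)+\nu_v(\cdot|x)]\big\}.\tag{5}$$

> **Algorithm 1 (Offline).**
> 1. Collect $T$ comparisons from the uniform grid with $1+\lfloor W/\tau\rfloor$ cells.
> 2. Compute $\widehat r$ by (4) and output the policies (5).

### 3.2 Generalization Analysis and Lower Bound

**Theorem 1.** *Under Assumptions 1–3, suppose that*

$$T\ge c\,\frac G\epsilon\Big(1+\frac W{\epsilon+\beta}\Big)\Big(\frac{\kappa^2d}{\epsilon+\beta}+\kappa C\Big).$$

*Then, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathbb E_{x\sim\rho}\sup_{\omega\in\Omega}{\rm gap}_\omega(\widehat\pi_\omega;x)\le\epsilon.\tag{6}$$

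Guarantee (6) allows a different penalty at every prompt. Our lower bounds already hold for one penalty that is shared by all prompts and hidden from the learner. They apply to all $C\ge0$ and all parameters satisfying

$$R\ge1,\qquad G\ge100,\qquad\gamma:=\epsilon+\beta\log G\le\frac1{128},\qquad d\ge8\log\big(G(1+W/\epsilon)\big).\tag{7}$$

**Theorem 2.** *Assume (7), $H\ge3$ and $W\le R$. There is a problem $(\mathcal X,\mathcal A,\rho,\pi_{\rm ref},\mathcal R)$ satisfying Assumptions 2–3, with $\log(4|\mathcal R|)\le d$, for which the following holds. For every offline learner using*

$$T\le c'\,\frac G\epsilon\Big(1+\frac W\gamma\Big)\Big(\frac d\gamma+C\Big)$$

*comparisons, even one that knows $\rho$ and $C$, there are $r^*\in\mathcal R$, noise obeying Assumption 1, and $\omega\in\Omega$ such that*

$$\mathbb P\big({\rm Gap}_\omega(\widehat\pi_\omega)>\epsilon\big)>1/2.\tag{8}$$

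*If also $d\ge2\log(1+W/\beta)$, the problem can be chosen with $G_{\rm on}\le G$ at every penalty.*

**Comparison with Existing Works.** The offline theorem of Chen et al. assumes that the given data cover the optimal policy at the penalty in use. Theorems 1–2 determine what it costs to collect adequate data when that penalty is unknown. Tabular reward-free and preference-free exploration (Jin et al., 2020; Wu et al., 2021) serve many objectives with sample complexity proportional to $\epsilon^{-2}$, but they pay for the number of actions. When only coverability at each penalty is bounded, the exponent of $\epsilon$ itself changes.

**Technical Novelty.** In our construction, a short response and a long response tie at an unknown penalty. A response of intermediate length beats both only within about $\gamma/H$ of that penalty. Different candidate rewards use different intermediate responses. Only $O(G)$ responses matter at any one penalty, yet an offline learner must investigate about $GW/\gamma$ of them.

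## 4 Our Online Algorithm and Lower Bound

An online learner can defeat the preceding construction by locating the tie first. More generally, it can find where each prompt's value function bends and refine the grid there.

> **Algorithm 2 (Online, two batches).** Let $T=2N$ and $m=1+\lfloor\sqrt{W/\tau}\rfloor$.
> 1. Collect $N$ comparisons from the grid $u_i=i\bar\omega/m$, $0\le i\le m$. Compute $\widehat r_1$ by (4).
> 2. For each prompt, set $\widehat D_0=W/m$, $\widehat D_{m+1}=0$, and $\widehat D_i=\Phi_{\widehat r_1}(u_{i-1})-\Phi_{\widehat r_1}(u_i)$ for $1\le i\le m$.
> 3. For each prompt, split $[u_{i-1},u_i]$ into $J_i=1+\lfloor(\widehat D_{i-1}-\widehat D_{i+1})/\tau\rfloor$ equal cells.
> 4. Collect $N$ comparisons from the refined grid and compute $\widehat r_2$ from them by (4). Output (5), using $\widehat r_2$ and the refined grid.

**Theorem 3.** *Under Assumptions 1–3, Algorithm 2 satisfies (6) with probability at least $1-\delta$ whenever*

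$$T\ge c\,\frac G\epsilon\sqrt{1+\frac W{\epsilon+\beta}}\,\Big(\frac{\kappa^2d}{\epsilon+\beta}+\kappa C\Big).$$

Further adaptivity does not improve this rate.

**Theorem 4.** *Assume (7) and $H\ge\sqrt{W/\gamma}$. There is a problem satisfying Assumptions 2–3, with $\log(4|\mathcal R|)\le d$, for which the following holds. For every online learner using*

$$T\le c'\,\frac G\epsilon\sqrt{1+\frac W\gamma}\,\Big(\frac d\gamma+C\Big)$$

*comparisons, even one that knows $\rho$ and $C$, there are $r^*\in\mathcal R$, noise obeying Assumption 1, and $\omega\in\Omega$ for which (8) holds. If also $d\ge2\log(1+W/\beta)$, the problem can be chosen with $G_{\rm on}\le G$ at every penalty.*

**Comparison with Existing Works.** Take $R=W=1$, $G=100$, $C=0$, $\beta=\epsilon$ and $d\asymp\log(1/\epsilon)$. The instance of Theorem 4 then satisfies the hypotheses of Theorem 2 of Chen et al. at every penalty. Once told the penalty, DPO-COV needs $\widetilde O(\epsilon^{-2})$ comparisons. Without it, every algorithm needs $\Omega(\epsilon^{-5/2})$.

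At $W=0$, our upper bounds sharpen (1) to order

$$\min\big\{\sqrt{Gd/T},\ Gd/(\beta T)\big\}+GC/T,$$

and the offline and online rates coincide. The separation between them therefore comes from the unknown penalty. Kim et al. (2026) separate on-policy DPO from learners that sample from the base policy. Our separation holds against every offline design.

**Technical Novelty.** The first batch estimates the value functions only on a coarse grid. Differences of neighboring decrements bound the curvature inside each cell, and these differences telescope. The refined grid thus has at most $3m$ cells at every prompt, however inaccurate the first estimate is there.

The lower bound uses a verbose reference policy with a Gaussian length profile. Increasing the penalty slides this profile through about $\sqrt{W/\gamma}$ nearly disjoint groups of lengths, any of which may hide a better response. We hide it using paired responses and random signs, a device taken from the expert-advice lower bounds of Ito (2024) and Chase et al. (2025). Lemma 4 proves the version needed here.

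**Remark (Infinite classes).** Run either algorithm on a sup-norm $(1/T)$-cover contained in $\mathcal R$. Replacing $r^*$ by its nearest cover element adds at most $2$ to $C$ and changes each gap by at most $2/T$. So the upper bounds extend to covering numbers as used in (1).

## 5 Conclusion

Coverability at each length penalty does not give the single-penalty rate at all penalties. Postponing the choice multiplies the sample complexity by about $\sqrt{1+W/(\epsilon+\beta)}$ online and by the square of this factor offline. The same factors multiply the cost of corruption.

**Limitations:** Our algorithms enumerate the reward class, so they establish statistical limits rather than practical training methods. We do not determine the dependence on $R$. When $\beta\log G>\epsilon$, the bounds differ by up to $O(\log^2G)$. The corruption terms are shown to be necessary only for response-dependent noise.

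# Appendix

## A Supporting Lemmas

### A.1 Lemmas for the Upper Bounds

Let $\psi(u)=\min\{u^2/\tau,|u|\}$ and $\Lambda=72\kappa^2d/\tau+2\kappa C$. We will use

$$|u|\le\tau/4+\psi(u),\qquad\tau\ge(\epsilon+\beta)/6.\tag{9}$$

Given a grid and an estimate $\widehat r\in\mathcal R$, write $f=\widehat r-r^*$ and define

$$B(x)=G\min_{b\in\mathbb R}\sum_{i=0}^J\sum_a\nu_{u_i}(a|x)\,\psi\big(f(x,a)-b\big).\tag{10}$$

At a fixed prompt, $b$ denotes a minimizer and $\bar f=f(x,\cdot)-b$.

**Lemma 1.** *Fix a grid with at most $Q$ points at each prompt, and compute (4) from $N$ comparisons sampled from it. With probability at least $1-\delta/2$, we have $\mathbb E_xB(x)\le GQ\Lambda/N$.*

*Proof.* Each $z_t$ is independent of the past and has the same law. Fix $r\in\mathcal R$, and put

$$w(z)={\rm clip}_{[-1,1]}\Big(\frac{r^*(z)-r(z)}\tau\Big),\qquad h_r=\mathbb E_z\,\psi\big(r^*(z)-r(z)\big).$$

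Since $\sigma'\ge1/\kappa$ on $[-R,R]$, we have $\mathbb E[w(p_{r^*}-p_r)]\ge h_r/\kappa$. Also $\mathbb Ew^2\le h_r/\tau$ and $|w|\le2R/\tau$.

Let $\widetilde p_t$ be the label probability in Assumption 1, and set

$$X_t=w(z_t)\Big[y_t-\widetilde p_t+\frac{p_{r^*}(z_t)-p_r(z_t)}2\Big].$$

As $|\widetilde p_t-p_{r^*}(z_t)|\le|\xi_t|/4$, we have $S(r^*,r)\ge\sum_tX_t-C/4$. Moreover, $\mathbb E[X_t\mid\text{past}]\ge h_r/(2\kappa)$ and $|X_t|\le\frac32|w(z_t)|$.

Take $\theta=\tau/(9\kappa)$, so that $|\theta X_t|\le R/(3\kappa)\le1$. Using $e^{-u}\le1-u+u^2$ for $|u|\le1$,

$$\mathbb E[e^{-\theta X_t}\mid\text{past}]\le\exp\Big(-\frac{\theta h_r}{2\kappa}+\frac{9\theta^2h_r}{4\tau}\Big)=\exp\Big(-\frac{\theta h_r}{4\kappa}\Big).$$

By Markov's inequality and a union bound, with probability at least $1-\delta/2$,

$$S(r^*,r)\ge\frac{Nh_r}{4\kappa}-A\quad\text{for all }r\in\mathcal R,\qquad A:=\frac{9\kappa d}\tau+\frac C4.$$

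Since $S$ is antisymmetric, this gives $\max_rS(r,r^*)\le A$. The definition of $\widehat r$ then gives $S(r^*,\widehat r)\le A$. Hence $h_{\widehat r}\le8\kappa A/N=\Lambda/N$.

Finally, substitute $b=f(x,a')$ in (10) and average over the second response $a'$ and the prompt. This yields $\mathbb E_xB(x)\le GQh_{\widehat r}$. ∎

**Lemma 2.** *At every prompt and grid point $u$, we have $|\Phi_{\widehat r}(u)-\Phi_{r^*}(u)-b|\le\tau/4+B$.*

*Proof.* Optimality of the two policies gives

$$\langle\pi_{r^*,u},\bar f\rangle\le\Phi_{\widehat r}(u)-\Phi_{r^*}(u)-b\le\langle\pi_{\widehat r,u},\bar f\rangle.$$

Both policies are at most $G\nu_u$. Apply (9) and (10). ∎

Define the *defect* of a cell $[u,v]$ by $s=(v-u)\big(L_{r^*}(u)-L_{r^*}(v)\big)\ge0$.

**Lemma 3.** *Fix a prompt. Suppose that every cell has defect at most $2\tau+4B_0$, where $B_0\ge0$. Then (5) satisfies, for all $\omega\in\Omega$,*

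$${\rm gap}_\omega(\widehat\pi_\omega;x)\le\epsilon/2+9B_0+12B.$$

*Proof.* Let $[u,v]\ni\omega$ be the cell used in (5), with defect $s$. Drop the subscript $r^*$ from $\Phi$, $L$ and $\pi_{r^*,\omega}$. Write $\widehat\pi=\widehat\pi_\omega(\cdot|x)$, and let $E$ be its gap. Every $q$ feasible in (5), including $\widehat\pi$, satisfies

$$\langle q,\psi(\bar f)\rangle\le3B,\qquad V_\omega(q,r^*)-V_\omega(\widehat\pi,r^*)\le\langle\widehat\pi-q,\bar f\rangle.\tag{11}$$

*Step 1: a bound for every cell.* We have

$$V_\omega(\pi_u,r^*)=\Phi(u)-(\omega-u)L(u),\qquad\Phi(\omega)\le\Phi(u)-(\omega-u)L(v).$$

So $\pi_u$ has gap at most $s$ at penalty $\omega$. It is feasible because $\pi_u\le G\nu_u$. By (9)–(11),

$$E\le s+\tau/2+4B\le\tfrac52\tau+4B_0+4B.\tag{12}$$

If $\tau>\beta$, then $\tau=\epsilon/5$ and the lemma follows. If $s>4\tau$, then $\tau<2B_0$ and (12) gives $E\le9B_0+4B$. It remains to treat $\tau=\beta$ and $s\le4\beta$.

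*Step 2: the optimal policy is feasible.* Write $\omega=\theta u+(1-\theta)v$ with $\theta\in[0,1]$. Since $L$ is nonincreasing,

$$\eta:=\theta\Phi(u)+(1-\theta)\Phi(v)-\Phi(\omega)\le\theta(\omega-u)L(u)-(1-\theta)(v-\omega)L(v)=\theta(1-\theta)s\le\beta.$$

By (2), $\pi_\omega=e^{\eta/\beta}\pi_u^\theta\pi_v^{1-\theta}\le eG(\nu_u+\nu_v)$. Thus $\pi_\omega$ is feasible.

*Step 3: the fast rate.* At each response,

$$(\widehat\pi-\pi_\omega)\bar f\le\frac\beta4\,\frac{(\widehat\pi-\pi_\omega)^2}{\widehat\pi+\pi_\omega}+(\widehat\pi+\pi_\omega)\psi(\bar f).$$

This is the AM–GM inequality when $|\bar f|\le\beta$, and it is immediate otherwise. For distributions $q,q'$ we have

$$\sum\frac{(q-q')^2}{q+q'}\le2\sum\big(\sqrt q-\sqrt{q'}\big)^2\le2\,{\rm KL}(q\|q').$$

Summing over responses and using (3) and (11) gives $E\le E/2+6B$. Hence $E\le12B$. ∎

### A.2 Lemmas for the Lower Bounds

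Assume (7), and set

$$\Delta=32\gamma,\qquad p=\epsilon/\gamma,\qquad K=\lfloor G/100\rfloor,\qquad n=\lfloor e^{d/2}\rfloor.$$

Then $\Delta\le1/4$, $\Delta/\beta\ge32\log G\ge32$ and $p\Delta=32\epsilon$.

Each construction will specify an integer $1\le m\le1+W/\epsilon$. There are $M=mK$ *groups* $g=(j,k)$, where $0\le j<m$ and $1\le k\le K$. We call $j$ the *level*. By (7),

$$n\ge\max\{M^4,10^8\},\qquad d/4\le\log n\le n^{1/4}.\tag{13}$$

Group $g$ contains two responses $(g,+1)$ and $(g,-1)$. Define $e_g(g,\pm1)=\pm1$, and $e_g=0$ on all other responses. A prompt is $0\in\mathbb R^n$ with probability $1-p$, and is otherwise uniform on $\{-1,1\}^n$. Given base rewards $\bar r_g:\mathcal A\to\mathbb R$, the candidates are

$$r_{g,i}(x,a)=\bar r_g(a)+\Delta\,x_i\,e_g(a),\qquad1\le i\le n.\tag{14}$$

**Lemma 4.** *Suppose that each group $g$ has a penalty $\omega_g\in\Omega$ such that*

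$$\pi_{r_{g,i},\omega_g}\big((g,x_i)\mid x\big)\ge1-5Ke^{-\Delta/\beta}\quad\text{for all }i\text{ and all }x\ne0.\tag{15}$$

*Suppose also that either the learner is offline, or all $\bar r_g$ equal the same constant. If*

$$T\le\frac M{512\epsilon}\max\Big\{\frac{\log n}{6\Delta},\frac C2\Big\},\tag{16}$$

*then (8) holds for some $r^*=r_{g,i}$, the penalty $\omega_g$, and noise obeying Assumption 1.*

*Proof.* Put $n_*=\max\{\log n/(6\Delta^2),\,C/(2\Delta)\}$, so that (16) reads $T\le Mn_*/(16p)$. If the first term attains the maximum, set $(n_0,n_1)=(\lfloor n_*\rfloor,0)$. Otherwise set $(n_0,n_1)=(0,\lfloor n_*\rfloor)$.

*Step 1: a rarely examined group.* Call $t$ a *$g$-round* if $x_t\ne0$ and $e_g(a_t)\ne e_g(a_t')$. Let $N_g$ count these rounds. Let $P_g$ be the law of the interaction, including the learner's randomness, under clean labels from $\bar r_g$.

A round is a $g$-round for at most two groups. In both cases of the lemma, the law of the queries under $P_g$ does not depend on $g$. Hence some $g$ has $\mathbb E_{P_g}N_g\le2pT/M$. Fix this group, write $P=P_g$, and let $\mathcal E=\{N_g\le n_*\}$. Markov's inequality gives $P(\mathcal E)\ge7/8$.

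Let $P_i$ be the law under reward $r_{g,i}$ with noise

$$\xi_t=-\Delta x_{t,i}\big(e_g(a_t)-e_g(a_t')\big)$$

in the first $n_1$ $g$-rounds, and zero noise otherwise. This noise cancels the signal in those rounds, and its total size is at most $2\Delta n_1\le C$.

*Step 2: the success events are disjoint.* Let $\mathcal S_i$ be the event that $\widehat\pi=\widehat\pi_{\omega_g}$ has ${\rm Gap}_{\omega_g}\le\epsilon$ with respect to $r_{g,i}$. Note that $5Ke^{-\Delta/\beta}\le e^{-\Delta/(2\beta)}$.

For any set $A$, data processing gives ${\rm KL}(q\|q')\ge q(A)\log(1/q'(A))-\log2$. Apply this to the complement of $\{(g,x_i)\}$. By (3) and (15), on $\mathcal S_i$,

$$\frac{p\Delta}{32}\ge p\Big[\frac\Delta2\,\mathbb E_x\big(1-\widehat\pi((g,x_i)|x)\big)-\beta\log2\Big],$$

where $x$ is uniform on $\{-1,1\}^n$. Since $\beta\le\Delta/32$, the expectation is at most $1/8$.

Therefore $F(x)=\widehat\pi((g,+1)|x)-\widehat\pi((g,-1)|x)$ satisfies $\mathbb E_x[x_iF(x)]\ge3/4$. As $|F|\le1$, Bessel's inequality permits this for at most one $i$. So the events $\mathcal S_i$ are disjoint.

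*Step 3: success is unlikely on $\mathcal E$.* Call the $g$-rounds numbered $n_1+1,\dots,n_1+n_0$ *active*. Let $Z_{i,t}$ be the product, over active rounds up to time $t$, of the label likelihood ratios of $P_i$ to $P$. It is a $P$-martingale starting at $1$, and $Z_{i,T}=dP_i/dP$ on $\mathcal E$.

An active round shifts a logit $u$ by some $v$ with $|v|\le2\Delta$. Since $|(\log\sigma')'|\le1$, the $\chi^2$ divergence of that label is

$$\frac{(\sigma(u+v)-\sigma(u))^2}{\sigma'(u)}\le v^2e^{2|v|}\sigma'(u)\le3\Delta^2.$$

If $k_t$ counts the active rounds up to time $t$, it follows that $Z_{i,t}^2(1+3\Delta^2)^{-k_t}$ is a $P$-supermartingale. Consequently,

$$\mathbb E_PZ_{i,t}^2\le e^{3\Delta^2n_0}\le\sqrt n.\tag{17}$$

By Cauchy–Schwarz and Step 2,

$$\frac1n\sum_iP_i(\mathcal S_i\cap\mathcal E)\le\frac{n^{1/4}}n\sum_i\sqrt{P(\mathcal S_i)}\le n^{-1/4}.\tag{18}$$

*Step 4: $\mathcal E$ remains likely.* We claim that $\frac1n\sum_iP_i(\mathcal E)\ge3/4$. If the learner is offline or $n_0=0$, then $P_i(\mathcal E)=P(\mathcal E)$ and the claim holds.

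Otherwise the base reward is constant and $n_*=\log n/(6\Delta^2)$. The likelihood ratio in an active round is then $1+(2y_t-1)\zeta_tx_{t,i}$, where

$$\zeta_t=\tanh\big(\Delta[e_g(a_t)-e_g(a_t')]/2\big)$$

does not depend on $i$ and satisfies $|\zeta_t|\le\Delta$. So in every round, whatever the learner does after seeing $x_t$, the martingale $\bar Z_t=\frac1n\sum_iZ_{i,t}$ satisfies

$$|\bar Z_t-\bar Z_{t-1}|\le\frac\Delta n\Big|\sum_iZ_{i,t-1}x_{t,i}\Big|.$$

The prompt $x_t$ is independent of the past, and $\mathbb E[x_tx_t^\top]=pI$. By orthogonality of martingale increments, (17) and (13),

$$\mathbb E_P(\bar Z_T-1)^2\le\frac{Tp\Delta^2}{\sqrt n}\le\frac{M\log n}{96\sqrt n}\le\frac1{64}.$$

Hence $\frac1n\sum_iP_i(\mathcal E)=\mathbb E_P[\bar Z_T\mathbf 1_{\mathcal E}]\ge\frac78-\frac18$, which proves the claim.

Together with (18), this gives $\frac1n\sum_iP_i(\mathcal S_i)\le n^{-1/4}+\frac14<\frac12$. So some $i$ satisfies (8). ∎

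**Lemma 5.** *Let $\mathcal F$ be a family of $[0,R]$-valued rewards containing all candidates (14). Suppose that for each $\omega\in\Omega$ there is a function $\phi_\omega:\mathcal A\to(0,1]$ such that*

- *(a) $\pi_{r,\omega}(a|x)\le\phi_\omega(a)$ for all $r\in\mathcal F$, $x$ and $a$;*
- *(b) $\sum_a\phi_\omega(a)\le12K$;*
- *(c) $\pi_{r^\omega,\omega}(\cdot|x)\propto\phi_\omega$ for some $r^\omega\in\mathcal F$ and all $x$.*

*Then $\mathcal R=\{r_{g,i}\}$ satisfies Assumption 3 and $\log(4|\mathcal R|)\le d$. If $d\ge2\log(1+W/\beta)$, some enlargement of $\mathcal R$ has these properties and also has $G_{\rm on}\le G$ at every penalty.*

*Proof.* Assumption 3 holds with $\nu_\omega\propto\phi_\omega$.

For the enlargement, add $r^u$ for every multiple $u$ of $\beta/H$ in $\Omega$. This adds $1+\lfloor W/\beta\rfloor\le n$ rewards. Given $\omega$, choose such a $u$ within $\beta/H$ of it. By (2), $\pi_{r,\omega}/\pi_{r,u}\in[e^{-1},e]$ for every reward $r$. Thus, for all $r\in\mathcal F$,

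$$\pi_{r,\omega}\le e\phi_u\le12eK\,\pi_{r^u,u}\le12e^2K\,\pi_{r^u,\omega}\le G\,\pi_{r^u,\omega}.$$

For both classes, (13) gives $4|\mathcal R|\le4(M+1)n\le n^2\le e^d$. ∎

## B Proof of Theorem 1

Each cell has defect at most $W/(1+\lfloor W/\tau\rfloor)\le\tau$. Apply Lemma 3 with $B_0=0$, and Lemma 1 with $Q\le2+W/\tau$. With probability at least $1-\delta$,

$$\mathbb E_x\sup_\omega{\rm gap}_\omega(\widehat\pi_\omega;x)\le\frac\epsilon2+\frac{12G(2+W/\tau)\Lambda}T.$$

By (9), the stated sample size makes the last term at most $\epsilon/2$. ∎

## C Proof of Theorem 2

**Construction.** Let $h=\lfloor(H-1)/2\rfloor\in[H/4,H/2]$ and $m=1+\lfloor\bar\omega h/\Delta\rfloor$. All group responses have length $1+h$. Add a response $a_{\rm s}$ of length $1$ and a response $a_{\rm l}$ of length $1+2h$. Let $\pi_{\rm ref}$ be uniform. For a group $g$ at level $j$, set $\omega_g=j\Delta/h\in\Omega$ and

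$$\bar r_g(a_{\rm s})=\frac R2-j\Delta,\qquad\bar r_g(a_{\rm l})=\frac R2+j\Delta,\qquad\bar r_g(a)=\frac R2-|j'-j|\Delta\quad\text{for }a\text{ at level }j'.$$

All candidates (14) take values in $[0,R]$, because $(m-1)\Delta\le W/2\le R/2$ and $\Delta\le R/2$.

Define the *score* of a response as $r(x,a)-R/2-\omega(|a|-1-h)$. The policy $\pi_{r,\omega}$ is proportional to $e^{\text{score}/\beta}$.

**Coverability.** Let $\mathcal F$ consist of the $[0,R]$-valued rewards for which there is a number $\theta$ such that, at every prompt,

$$r(x,a_{\rm s})=\frac R2-\theta,\qquad r(x,a_{\rm l})=\frac R2+\theta,\qquad r(x,a)\le\frac R2+\Delta-|j\Delta-\theta|\quad\text{for }a\text{ at level }j.$$

A candidate whose group has level $j$ belongs to $\mathcal F$ with $\theta=j\Delta$.

Write $w=\omega h\in[0,W/2]$. Set $\phi_\omega=1$ on $a_{\rm s}$ and $a_{\rm l}$, and

$$\phi_\omega(a)=\min\{1,e^{(\Delta-|j\Delta-w|)/\beta}\}\quad\text{for }a\text{ at level }j.$$

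We check the conditions of Lemma 5.

(a) For $r\in\mathcal F$, one of $a_{\rm s},a_{\rm l}$ has score $|\theta-w|$. The score of a response at level $j$ exceeds this by at most $\Delta-|j\Delta-\theta|-|\theta-w|\le\Delta-|j\Delta-w|$.

(b) On each side of $w$, the successive points $j\Delta$ are at distances at least $0,\Delta,2\Delta,\dots$. Hence

$$\sum_a\phi_\omega(a)\le2+4K\Big(2+\sum_{l\ge1}e^{-32l}\Big)\le12K.$$

(c) Take $\theta=w$, and give level $j$ the reward $R/2+\min\{0,\Delta-|j\Delta-w|\}$. This reward lies in $\mathcal F$, and its scores at $\omega$ equal $\beta\log\phi_\omega$.

**Hardness.** Consider $r_{g,i}$ at penalty $\omega_g$ and a prompt $x\ne0$, where $g$ has level $j$. The response $(g,x_i)$ has score $\Delta$. Both $a_{\rm s}$ and $a_{\rm l}$ have score $0$. Every other response at level $j'$ has score at most $-|j-j'|\Delta$. The responses other than $(g,x_i)$ therefore have total probability at most

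$$e^{-\Delta/\beta}\Big(2+2K\sum_{l\in\mathbb Z}e^{-32|l|}\Big)\le5Ke^{-\Delta/\beta}.$$

This is (15). Finally, $K\ge G/200$, $\log n\ge d/4$, and

$$m\ge\max\{1,W/(128\gamma)\}\ge(1+W/\gamma)/129.$$

For small enough $c'$, the assumed bound on $T$ implies (16). Lemmas 4 and 5 complete the proof. ∎

## D Proof of Theorem 3

Let $B_1$ and $B_2$ be the quantities (10) for the two batches. Fix a prompt.

**Size of the refined grid.** Since $L_{\widehat r_1}$ is nonincreasing with values in $[1,H]$,

$$W/m=\widehat D_0\ge\widehat D_1\ge\dots\ge\widehat D_{m+1}=0.$$

So each $J_i\ge1$. Telescoping and $m^2\ge W/\tau$ give

$$\sum_{i=1}^mJ_i\le m+\frac{\widehat D_0+\widehat D_1}\tau\le m+\frac{2W}{m\tau}\le3m.$$

The first grid thus has at most $2m$ points, and the second has at most $4m$.

**Defects of the refined grid.** Define $D_i$ in the same way as $\widehat D_i$, using $r^*$. The shift $b$ cancels in differences, so Lemma 2 gives $|D_i-\widehat D_i|\le\tau/2+2B_1$ for all $i$. Since $L_{r^*}$ is nonincreasing,

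$$\frac{\bar\omega}mL_{r^*}(u_{i-1})\le D_{i-1},\qquad\frac{\bar\omega}mL_{r^*}(u_i)\ge D_{i+1}.$$

At the two boundaries these inequalities follow from $0\le L_{r^*}\le H$. The defect of $[u_{i-1},u_i]$ is therefore at most

$$D_{i-1}-D_{i+1}\le\widehat D_{i-1}-\widehat D_{i+1}+\tau+4B_1\le J_i\tau+\tau+4B_1.$$

Each subcell has $1/J_i$ times the width and no larger drop in $L_{r^*}$. Its defect is therefore at most $2\tau+4B_1$.

**Conclusion.** Apply Lemma 1 to the first batch, and to the second batch conditionally on the first. Then apply Lemma 3 with $B_0=B_1$. With probability at least $1-\delta$,

$$\mathbb E_x\sup_\omega{\rm gap}_\omega(\widehat\pi_\omega;x)\le\frac\epsilon2+9\,\mathbb E_xB_1+12\,\mathbb E_xB_2\le\frac\epsilon2+\frac{66\,mG\Lambda}N.$$

By (9), the stated sample size makes the last term at most $\epsilon/2$. ∎

## E Proof of Theorem 4

**Construction.** Let

$$m=\max\big\{1,\lfloor\sqrt{W/(4\Delta)}\rfloor\big\}\le H,\qquad h=\lfloor H/m\rfloor\ge H/(2m).$$

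Use only the group responses. A response $a$ at level $j$ has

$$|a|=H-jh\ge1,\qquad\pi_{\rm ref}(a|x)\propto e^{-\Delta j^2/\beta}.$$

Take $\bar r_g\equiv R/2$ for all $g$. For a group at level $j$, set $\omega_g=2\Delta j/h$. This lies in $\Omega$ because $\omega_g\le4\Delta m(m-1)/H\le\bar\omega$.

Given $\omega$, put $t=\omega h/(2\Delta)$ and let $j_0$ be a level nearest to $t$. For $a$ at level $j$, define

$$q_\omega(a)=\Delta\big[(j-t)^2-(j_0-t)^2\big]\ \ge\ \Delta|j-j_0|\,(|j-j_0|-1)\ \ge\ 0.\tag{19}$$

The first inequality holds because $t\le j_0+\frac12$ if $j>j_0$, and $t\ge j_0-\frac12$ if $j<j_0$. Completing the square in (2) gives

$$\pi_{r,\omega}(a|x)\propto e^{(r(x,a)-q_\omega(a))/\beta}.$$

**Coverability.** Let $\mathcal F$ consist of all rewards with values in $[R/2-\Delta,R/2+\Delta]$, and set

$$\phi_\omega(a)=\min\{1,e^{(2\Delta-q_\omega(a))/\beta}\}.$$

We check the conditions of Lemma 5.

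(a) Compare the weight of $a$ with that of any response at level $j_0$, where $q_\omega=0$.

(b) At most five levels have $|j-j_0|\le2$. By (19),

$$\sum_a\phi_\omega(a)\le2K\Big(5+2\sum_{l\ge3}e^{-32(l(l-1)-2)}\Big)\le12K.$$

(c) Take $r^\omega(x,a)=R/2-\Delta+\min\{q_\omega(a),2\Delta\}$.

**Hardness.** At penalty $\omega_g$, where $g$ has level $j$, we have $t=j_0=j$. Under $r_{g,i}$ and for $x\ne0$, the response $(g,x_i)$ has reward $R/2+\Delta$. All other responses have reward at most $R/2$, so their total probability is at most

$$2Ke^{-\Delta/\beta}\sum_{l\in\mathbb Z}e^{-32l^2}\le5Ke^{-\Delta/\beta}.$$

This is (15). The base reward is constant, so Lemma 4 applies to every online learner. Finally, $K\ge G/200$, $\log n\ge d/4$, and

$$m^2\ge\max\{1,W/(512\gamma)\}\ge(1+W/\gamma)/513.$$

For small enough $c'$, the assumed bound on $T$ implies (16). Lemmas 4 and 5 complete the proof. ∎
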